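# Finite-field pooling with bounded row weight: the exact worst-case sample complexity and its saturation point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $K$-sparse vector in $\mathbb F_q^N$ is observed through linear pools of at most $d$ members. We determine, to first order and over all pooling matrices, how many pools are needed to confine every such vector to a list of constant size. Equivalently, we determine the list-decoding capacity of high-rate LDPC codes over large fields as a function of the check weight. The result holds for $K\to\infty$, $K/N\to0$, $d\ge (N/K)^{1-o(1)}$ and every $q\to\infty$ with $\ln q=o(K)$. If $\ln q=o(\ln(N/K))$ and $d=c(N/K)\ln q$, the answer is
$$\frac{K\log_q(N/K)}{c\ln(e/c)}\quad (c\le1),\qquad K\log_q(N/K)\quad(c\ge1).$$
Saturation is therefore a phase transition, located exactly at $d=(N/K)\ln q$. For $d=o((N/K)\ln q)$ we also determine the sample complexity of unique recovery, and hence the optimal redundancy for a given minimum distance. Finally, we show that pools with coefficients in $\{0,1\}$ obey a different law, which depends on the field only through its characteristic.

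**Keywords:** finite fields; sparse recovery; LDPC codes; list decoding; information-theoretic bounds

**Mathematics Subject Classification:** 94B65, 94B05, 94A15, 05D40

## 1. Introduction

### 1.1. Background and motivation

A population of $N$ members carries states $\mathbf x\in\mathbb F_q^N$, at most $K$ of which are nonzero. We observe $\mathbf y=\mathbf A\mathbf x$, where each of the $M$ rows of $\mathbf A$ involves at most $d$ members. If $d$ is unrestricted, about $K\log_q(qN/K)$ observations are necessary and sufficient to confine every $\mathbf x$ to a short list.

Seong [1] asked how the sample complexity depends jointly on $d$ and $q$, and at which row weight larger pools stop helping. In coding terms, this asks for the optimal trade-off among redundancy, error correction and check weight.

### 1.2. Algebraic pooling over finite fields

We call a pool *binary* if its coefficients lie in $\{0,1\}$, and *weighted* if they are arbitrary field elements.

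The pools of [1] are binary. Their analysis assumes that a pool meeting the support of a vector returns a uniform field element, which is the behavior of a uniformly weighted pool. The union bound of [1] also counts all vectors of weight at most $2K$, so what it seeks to certify is a worst-case guarantee. We therefore study worst-case recovery for both kinds of pools, with no uniformity assumption.

### 1.3. Research gap

The saturation point proposed in [1] is
$$d^*=\frac{N}{2K}\ln q .$$
It comes from an upper bound alone. A single pool can have entropy $(1-o(1))\ln q$ as soon as $d\gg N/K$, so entropy converses see no obstruction in the range $N/K\ll d\le d^*$. This leaves three questions.

(Q1) What is the optimal number of pools, including the leading constant, as a function of $d$ and $q$?

(Q2) Is a row weight of order $(N/K)\ln q$ necessary for every matrix, and where exactly does saturation occur?

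(Q3) Do binary pools gain as much from a large field as weighted pools do?

### 1.4. Problem statement

> *Given $N,K,q,d$ and $L$, find the least $M$ for which some $M\times N$ matrix of row weight at most $d$ leaves at most $L$ sparse candidates for every observation vector.*

The case $L=1$ is unique recovery with zero error.

### 1.5. Contributions

(C1) *Exact sample complexity (Theorem 6.1(a)).* We give an explicit threshold $M^\star(K)$ for weighted pools. With $(1+\varepsilon)M^\star(K)$ pools, a list size depending only on $\varepsilon$ is attainable. With $(1-\varepsilon)M^\star(K)$ pools, every matrix has a list of size $(N/K)^{\Omega(K)}$.

(C2) *Saturation and unique recovery (Proposition 6.2, Theorem 6.1(b)).* For $q\to\infty$ with $\ln q=O(\ln(N/K))$, the counting bound is attainable exactly when $d\ge(1-o(1))(N/K)\ln q$. For $d=o(d^*)$, unique recovery takes $(1+o(1))M^\star(2K)$ pools. In that range no code beats a random sparse code to first order in redundancy.

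(C3) *Binary pools (Theorem 6.1(c)).* Let $p$ be the characteristic and let $\lambda=Kd/N\to\infty$ with $\lambda=(N/K)^{o(1)}$. An optimal binary pool then carries $\min\{\ln p,\frac12\ln\lambda\}$ nats, whatever the degree of the field.

### 1.6. Scope and limitations

(i) The results are information-theoretic. We give no efficient decoder.

(ii) The guarantees are worst-case. Recovery with small average error may need fewer pools.

(iii) We do not determine the leading constant when $d=\Theta(N/K)$ and either $q$ is bounded or the pools are binary.

(iv) For $d=\Omega(d^*)$ and $\ln q=O(\ln(N/K))$, the bounds for weighted unique recovery differ by a factor of up to 2. This range contains the classical gap between the Hamming and Gilbert–Varshamov bounds.

### 1.7. Paper organization

Section 2 discusses earlier work and Section 3 defines the threshold. Sections 4 and 5 prove the lower and upper bounds. Section 6 matches them, Section 7 evaluates them, and Section 8 concludes.

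## 2. Related work

### 2.1. Converse bounds for sparse parity checks

Gallager [2] analyzed the distance of random sparse codes. Ben-Haim and Litsyn [3] bounded the rate of all binary codes with given check weight and distance, and improvements appear in [5, 6]. Frolov [4] extended the syndrome-entropy bound of [3] to $\mathbb F_q$. To first order, that bound stops depending on $d$ once $d\gg N/K$.

Short dependencies among sparse columns are the subject of the hypergraph Moore bound [7–9], recently proved over $\mathbb F_2$ in [10, 11]. Our Lemma 4.2 is the rainbow-walk argument of [9], run on a $q$-ary Kikuchi graph of the kind used in [12]. It handles the sparsest pools, and we claim little novelty for that corner. It does not give the threshold near saturation.

### 2.2. List decoding of LDPC codes

Mosheiff, Resch, Ron-Zewi, Silas and Wootters [13] proved that random LDPC codes approach list-decoding capacity when the check weight is large enough; see also [14]. Their sufficient check weight contains a term of order $L(N/K)\ln q$, which grows with the list size. We treat a prescribed check weight, including weights at which the unconstrained capacity cannot be reached.

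### 2.3. Binary matrices over larger fields

Bshouty and Mazzawi [15] showed that binary matrices with unrestricted rows need $\Theta(K+K\log(N/K)/\log\min\{K,p\})$ rows for unique recovery. Our binary result gives the leading constant for lists, together with the dependence on $d$.

### 2.4. Positioning of the present work

**Table 1.** Comparison with the closest results.

| Work | Field | Row weight | Nature of the result |
|---|---|---|---|
| [1] | $\mathbb F_q$ | $d^*$ | Order match, under a uniformity assumption |
| [3, 4] | $\mathbb F_2$, $\mathbb F_q$ | Prescribed | Converse for distance |
| [10, 11] | $\mathbb F_2$ | Column weight prescribed | Converse for distance |
| [13] | $\mathbb F_q$ | Sufficiently large | Achievability for lists |
| [15] | Characteristic $p$ | Unrestricted | Order match for binary matrices |
| This work | $\mathbb F_q$ | Prescribed | Matching leading constants |

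Several other tools are borrowed.

- The averaging in Lemma 4.1 is familiar from lower bounds for dispersers [16].
- Passing to independent list elements goes back to [17], and the passage from dimension to list size follows [18].
- Lemma 5.4 combines zero-pattern counting [19] with double sampling [20]. Pattern counting for low-rank matrices appears in [21].
- The binary bounds use the counting idea of [22], a Fourier estimate in the style of [23], and the device of fixing a vector by a few rows, as in [15].

The main new step is Proposition 5.5. It shows that a long list can exploit sparse rows no better than a single kernel vector can.

## 3. System model and problem formulation

### 3.1. Definitions of the algebraic model

The *weight* of a vector is its number of nonzero entries. We write $a_+=\max\{a,0\}$ and
$$\nu=\ln\frac NK,\qquad Q=\ln q,\qquad \Lambda=\min\{Q,\nu\},\qquad \lambda=\frac{Kd}{N}.$$

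**Definition 3.1** (Resolving matrix)**.** A matrix $\mathbf A\in\mathbb F_q^{M\times N}$ is *$(K,L)$-resolving* if, for every $\mathbf y$, the equation $\mathbf A\mathbf x=\mathbf y$ has at most $L$ solutions of weight at most $K$. Let $M_L$ be the least number of rows of such a matrix with all row weights at most $d$. Let $M_L^{\rm bin}$ be the same minimum over binary matrices.

A matrix is $(K,1)$-resolving exactly when its nonzero kernel vectors all have weight above $2K$.

**Definition 3.2** (Threshold)**.** Let $\mu$ be the positive solution of
$$\mu=\max_{0\le u\le\nu}e^{u/(\lambda\mu)}\Big(1+\frac{\nu-u}{Q}\Big).\tag{3.1}$$
It exists and is unique, since the right side is continuous, positive and nonincreasing in $\mu$. Put
$$M^\star(K)=\begin{cases}K\mu,&\lambda\ge1/q,\\[2pt] \dfrac{2K\nu}{\lambda\ln(q/\lambda)},&\lambda<1/q.\end{cases}$$
We write $M^\star(2K)$ for the same quantity with $2K$ in place of $K$ and with $N,q,d$ unchanged.

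### 3.2. Structural assumptions

All limits are taken along a sequence of parameters. We pass to subsequences freely when distinguishing cases.

**Assumption 3.3** (Sparse regime)**.** Throughout, $K\to\infty$, $N/K\to\infty$, $Q=o(K)$ and $(N/K)^{1-o(1)}\le d\le N$.

The lower bound on $d$ says that $\ln(1/\lambda)\le o(\nu)$. The condition $Q=o(K)$ is used only for the lower bounds of Section 4.

**Assumption 3.4** (Invoked where stated)**.** $q+\lambda+1/\lambda\to\infty$.

This places no restriction on $d$ when $q\to\infty$.

### 3.3. Evaluation of the threshold

**Lemma 3.5.** *(a) We have $\mu\ge1+\nu/Q\ge\nu/\Lambda$, and*
$$\begin{aligned}
\mu&=(Q+\nu)/Q&&\text{if }\lambda\ge Q,\\
\mu&=\frac{Q+\nu}{\lambda\ln(eQ/\lambda)}&&\text{if }Qe^{-\nu/Q}\le\lambda\le Q,\\
\mu\ln\mu&=\nu/\lambda&&\text{if }\lambda\le Qe^{-\nu/Q}.
\end{aligned}\tag{3.2}$$

*(b) Suppose $\lambda=o(\Lambda)$. Put $\Psi=\frac12\ln(q/\lambda)$ if $\lambda<1/q$, and $\Psi=\ln(\Lambda/\lambda)$ otherwise. Then $\Psi\to\infty$, $\Psi=o(\nu)$, and*
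$$M^\star(K)\sim M^\star(2K)\sim\frac{N\nu}{d\,\Psi}.$$

*Proof.* (a) The first claim follows by taking $u=0$. The logarithm of the function in (3.1) is concave in $u$, with derivative $1/(\lambda\mu)-1/(Q+\nu-u)$. Its maximizer is the point of $[0,\nu]$ nearest to $Q+\nu-\lambda\mu$. Substituting $u=0$, $u=Q+\nu-\lambda\mu$ and $u=\nu$ gives the three lines and their ranges.

(b) The two claims on $\Psi$ follow from $\lambda=o(\Lambda)$ and $\ln(1/\lambda)\le o(\nu)$. For $\lambda<1/q$, the formula for $M^\star(K)$ is its definition.

Otherwise put $z=\nu/(\lambda\mu)$ and fix $\eta\in(0,1)$. Taking $u=(1-\eta)\nu$ gives $\mu\ge\eta e^{(1-\eta)z}\nu/\Lambda$. Also $\mu\le2e^z\nu/\Lambda$. Hence
$$\eta ze^{(1-\eta)z}\le\Lambda/\lambda\le2ze^z,$$
and so $z\sim\Psi$.

Doubling $K$ changes $\nu$ and $\Psi$ by $O(1)$, unless $\lambda<1/q\le2\lambda$. In that case $q\to\infty$ and $\Lambda=Q$, and both values of $\Psi$ are asymptotic to $Q$. □

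## 4. Information-theoretic lower bound

### 4.1. Auxiliary lemmas

In both lemmas, $\mathbf A$ has $M$ rows and at least $N_0$ columns of weight at most $w$.

**Lemma 4.1** (Confinement to few pools)**.** *For every $\alpha\in(0,1]$, some set of at most $\alpha M+w+1$ rows contains the supports of at least $N_0\alpha^w$ columns.*

*Proof.* Let $s=\lceil\alpha M+w\rceil$. If $s\ge M$, take all rows. Otherwise a uniform set of $s$ rows contains a given set of $j\le w$ rows with probability at least $((s-w)/M)^j\ge\alpha^w$. Take expectations. □

**Lemma 4.2** (Cancellation along walks)**.** *Suppose $\mathbf A$ is $(K,L)$-resolving and its nonzero entries lie in a set $V=-V\subseteq\mathbb F_q\setminus\{0\}$ of size $b$. If $\ell$ is an integer with $2\le2w\le\ell\le M/3$, then*
$$\ln\frac{N_0}{6K}\le\frac{\ln L}{K}+\Big(\frac{w+1}2+\frac\ell K\Big)\ln\frac{4Mb}{\ell}.$$

*Proof.* Let $\Omega$ be the set of vectors in $(V\cup\{0\})^M$ of weight at most $\ell$. Then $|\Omega|\le2\binom M\ell b^\ell$ and $|\Omega|\le(eMb/\ell)^\ell$. For each of the $N_0$ columns $\mathbf a_i$, join $\mathbf v$ to $\mathbf v+\mathbf a_i$ by an edge labeled $i$ whenever both lie in $\Omega$. Loops are allowed.

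Suppose $\mathbf a_i$ has weight $j$, and fix $h=\lceil j/2\rceil$ positions of its support. Consider the $\mathbf v\in\Omega$ of weight $\ell$ that equal $-\mathbf a_i$ on these positions and vanish on the rest of the support. They give distinct edges labeled $i$, and their number is
$$\binom{M-j}{\ell-h}b^{\ell-h}\ge\binom M\ell b^{\ell-h}\Big(\frac{\ell}{2M}\Big)^h2^{-(j-h)}\ge\frac{|\Omega|}2\Big(\frac{\ell}{4Mb}\Big)^{(w+1)/2}.$$
The graph thus has at least $\Delta|\Omega|$ edges, where $\Delta=\frac12N_0(\ell/4Mb)^{(w+1)/2}$. Repeatedly deleting vertices that meet fewer than $\Delta$ edges leaves a nonempty subgraph in which every vertex meets at least $\Delta$ edges.

Each label occurs at most twice at a vertex. If $\Delta>2K$, then at least $(\Delta-2K)^K$ walks with $K$ distinct labels start at a fixed vertex $\mathbf v_0$ of this subgraph. Each walk defines a vector $\mathbf x$ with entries $\pm1$ at its labels and with $\mathbf A\mathbf x\in\Omega-\mathbf v_0$. A given $\mathbf x$ arises from at most $K!$ walks. Therefore $(\Delta-2K)^K\le K!\,L|\Omega|$.

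In all cases $\Delta\le3K(L|\Omega|)^{1/K}$, and the claim follows on taking logarithms. □

### 4.2. Main result: lower bound on the number of observations

**Theorem 4.3.** *Let $\ln L=o(K\nu)$.*

*(a) Under Assumption 3.4, $M_L\ge(1-o(1))M^\star(K)$.*

*(b) If $\lambda=o(Q)$ or $\nu=o(Q)$, then $M_1\ge(1-o(1))M^\star(2K)$.*

*(c) If $\lambda\to0$, then $M_L^{\rm bin}\ge(2-o(1))K\nu/(\lambda\ln(1/\lambda))$. If $\lambda\to\infty$, then $M_L^{\rm bin}\ge(1-o(1))K\nu/R$, where*
$$R=\min\{\ln p,\tfrac12\ln\lambda\}.$$

*Proof.* Fix $\varepsilon\in(0,1)$. If $M\le(1-\varepsilon)kN/d$ for some $k>0$, the average column weight is at most $(1-\varepsilon)k$. By Markov's inequality, the lemmas then apply with
$$w=(1-\varepsilon/2)k,\qquad N_0=\varepsilon N/2.\tag{4.1}$$

*Part (a) for $\lambda\ge1/q$.* Suppose a resolving matrix has $M\le(1-\varepsilon)K\mu$, and put $k=\lambda\mu$. Let $u$ attain the maximum in (3.1), and let $\alpha=e^{-u/k}$. Then
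$$\alpha\mu Q=Q+\nu-u.\tag{4.2}$$
If $u>0$, the derivative at $u$ is nonnegative, so $k\le\alpha\mu Q$. Since $Q=o(K)$ and $\alpha\mu\ge1$, we get $k+1=o(\alpha\mu K)$. By Lemma 4.1, some $M'$ rows contain the supports of $N'$ columns, where
$$M'\le(1-\varepsilon+o(1))\alpha\mu K,\qquad \frac{N'}K\ge\frac\varepsilon2e^{\nu-(1-\varepsilon/2)u}\to\infty.\tag{4.3}$$
If $u=0$, the whole matrix satisfies (4.3).

Counting the vectors of weight $K$ on these columns gives $(N'/K)^K(q-1)^K\le Lq^{M'}$. Put $G=Q+\nu-(1-\varepsilon/2)u$, so that $G\ge\max\{\alpha\mu Q,\varepsilon\nu/2\}$. Taking logarithms yields
$$G-O(1)\le(1-\varepsilon+o(1))G,$$
a contradiction.

*Part (a) for $\lambda<1/q$, and part (c) for $\lambda\to0$.* In both cases $\lambda\to0$. Let $\gamma=q$ in the first case and $\gamma=1$ in the second. We may take $b\le2\gamma$ in Lemma 4.2. Put $k=2\nu/\ln(\gamma/\lambda)$, which tends to infinity.

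Suppose $M\le(1-\varepsilon)kN/d$, and add zero rows until $M=\lfloor(1-\varepsilon)kN/d\rfloor$. Apply Lemma 4.2 with (4.1) and $\ell=\lceil\varepsilon kK/8\rceil$. Its hypotheses hold eventually, and $\ln(4Mb/\ell)\le\ln(\gamma/\lambda)+O(1)$. We obtain $(1-o(1))\nu\le(1-\varepsilon/4+o(1))\nu$, a contradiction.

*Part (b).* We may assume that $\lambda=o(\Lambda)$ or $\nu=o(Q)$. The first case follows from (a) and Lemma 3.5(b).

In the second case $\lambda\ge1/q$ eventually. Suppose $M\le(1-\varepsilon)M^\star(2K)$, and derive (4.2) and (4.3) with $2K$ in place of $K$. Now $\alpha\mu\to1$. Thus some $2K$ columns are supported on fewer than $2K$ rows, and so they are dependent.

*Part (c) for $\lambda\to\infty$.* Let $\mathbf x$ be a uniform $0/1$ vector of weight $K$. Each observation is the residue modulo $p$ of a hypergeometric variable with variance at most $\lambda$. An integer variable with variance at most $\lambda$ has entropy at most $\frac12\ln(2\pi e(\lambda+1/12))$ [24]. Hence
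$$K\nu\le\ln\binom NK\le\ln L+(1+o(1))MR.\qquad\square$$

**Remark 4.4** (Interpretation). In the middle range of (3.2), the optimal $\alpha$ equals $\lambda/Q$. The hardest state vectors place all their nonzero members inside this fraction of the pools, and the remaining pools reveal almost nothing about them.

## 5. Upper bound via random pooling

### 5.1. The ensemble and unique recovery

In the *column ensemble* with parameters $M$ and $k$, each column draws $k$ rows independently and uniformly, with replacement. The drawn positions are *marked*, and all other entries are zero. Each row weight is stochastically dominated by $\mathrm{Bin}(kN,1/M)$.

**Lemma 5.1** (Enforcing the row weight)**.** *Fix $\eta>0$ and let $d\to\infty$. Suppose each row weight of a random matrix with $M$ rows is dominated by a binomial variable with mean at most $(1-\eta)d$. With probability $1-o(1)$, splitting the rows into pieces of weight at most $d$ adds $o(M)$ rows. The new observations determine the old ones.*

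*Proof.* A row of weight $X$ creates at most $(X/d)\mathbf 1\{X>d\}$ extra rows. By the Cauchy–Schwarz and Chebyshev inequalities, this has mean $O(1/(\eta\sqrt d))$. Apply Markov's inequality. Each old observation is the sum of its pieces. □

**Proposition 5.2** (Far below saturation)**.** *If $\lambda=o(\Lambda)$, then $M_1\le(1+o(1))N\nu/(d\Psi)$. If $\lambda\to0$, the same bound holds for $M_1^{\rm bin}$ with $\Psi=\frac12\ln(1/\lambda)$.*

*Proof.* Fix $\varepsilon>0$. Use the column ensemble with
$$k=\lceil(1+\varepsilon)\nu/\Psi\rceil,\qquad M=\lceil(1+\varepsilon)kN/d\rceil .$$
Then $k\to\infty$ and $k=o(\nu)$. In the weighted case, give the marked positions independent uniform nonzero values and put $b=q-1$. In the binary case, give them the value 1 and put $b=1$.

Let $T$ be a set of $t=2K\tau$ columns, where $0<\tau\le1$. If $T$ is the support of a kernel vector, no row receives exactly one of its $kt$ draws. The draws therefore hit $s=\beta kt$ distinct rows with $\beta\le1/2$. For a given $s$, this has probability at most
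$$\binom Ms(s/M)^{kt}\le e^{kt}(2\beta\lambda\tau)^{(1-\beta)kt}.$$
Given the draws, a kernel vector with support $T$ exists with probability at most $\min\{1,b^{t-s}\}$. Also $\binom Nt\le(e^{\nu+1}/\tau)^t$. So the pair $(t,s)$ contributes at most $\exp(t[\nu+O(k)-k\Phi])$ to the failure probability, where
$$\Phi=(1-\beta)\ln\frac1{\beta\lambda}+\Big(\beta-\frac1k\Big)_+\ln b.$$

We claim that $\Phi\ge(1-o(1))\Psi$ uniformly in $\beta$. In the binary case, and when $\lambda<1/q$, we have $b\le1/\lambda$. Then $\Phi\ge\frac12\ln(b/\lambda)-(\ln b)/k$, which suffices.

Otherwise $\lambda\ge1/q$ and $\Psi=\ln(\Lambda/\lambda)$, so
$$\Phi\ge(1-\beta)\Psi-(\ln(\beta\Lambda))_++(\beta-1/k)_+\ln b.$$
There are three cases.

- If $\Psi>\Lambda/4$, then $(\ln\Lambda)_+=o(\Psi)$ and $\ln b\ge\ln(1/\lambda)-1\ge(1-o(1))\Psi$. The claim follows.
- If $\beta\le2/k$, then $\beta\Lambda\le2\Psi$, so $\Phi\ge(1-2/k)\Psi-\ln(2\Psi)$.
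- If $\Psi\le\Lambda/4$ and $\beta>2/k$, the last term is at least $\beta\Lambda/2-1$. Hence $\Phi\ge\Psi+\beta\Lambda/4-(\ln(\beta\Lambda))_+-1\ge\Psi-2$.

The failure probability is therefore at most $\sum_{t\ge1}kt\,e^{-\varepsilon\nu t/2}=o(1)$. Apply Lemma 5.1 and let $\varepsilon\to0$. □

### 5.2. Error configurations and auxiliary lemmas

Fix $\varepsilon\in(0,1]$, put $\bar K=\lfloor(1+\varepsilon)K\rfloor$, and let $K_0\le K$ be a positive integer. For $\delta\in\{0,1\}$, a *configuration of type $(s,\delta)$* is a tuple $(\mathbf x_0,\dots,\mathbf x_s)$ of vectors of weight at most $\bar K$ such that:

- $\mathbf x_0=\mathbf 0$ if $\delta=0$;
- every nontrivial combination of $\mathbf x_1-\mathbf x_0,\dots,\mathbf x_s-\mathbf x_0$ has weight at least $K_0$;
- no coordinate has the same nonzero value in all the vectors.

A matrix *collapses* the configuration if it maps all the $\mathbf x_j$ to one vector. Put
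$$\mathbf z_i=(x_{j,i}-x_{0,i})_{j=1}^s\in\mathbb F_q^s,\qquad W=\{i:\mathbf z_i\ne\mathbf 0\}.$$
By the third condition, $W$ is the union of the supports. By the second,
$$\text{each proper subspace of }\mathbb F_q^s\text{ omits }\mathbf z_i\text{ for at least }K_0\text{ indices }i.\tag{5.1}$$

**Lemma 5.3** (From configurations to lists)**.** *Suppose $\mathbf A_0$ is $(K_0,1)$-resolving and $\mathbf A_1$ collapses no configuration of type $(1,0)$ or $(r,1)$. Then the stacked matrix is $(K,(r/\varepsilon)^r)$-resolving, and its nonzero kernel vectors have weight above $(1+\varepsilon)K$.*

*Proof.* Every nonzero kernel vector has weight at least $K_0$. One of weight at most $\bar K$ would give a collapsed configuration of type $(1,0)$. This proves the second claim.

Consider the list of solutions of weight at most $K$ for some $\mathbf y$. Any $r+1$ affinely independent members would give a collapsed configuration of type $(r,1)$, after setting to zero the coordinates on which they all agree. So the affine hull of the list has dimension $s<r$ and is supported on a set $S$ of at most $rK$ coordinates. Its direction space $U$ lies in the kernel.

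Fix $\mathbf x$ in the list. Every nonzero vector of $U$ is nonzero on at least $\varepsilon K$ coordinates where $\mathbf x$ vanishes. Choose such coordinates one at a time, each lowering by one the dimension of the subspace of $U$ that vanishes on the coordinates chosen so far. This gives at least $(\varepsilon K)^s$ sequences in $S^s$. For each sequence, $\mathbf x$ is the only point of the hull vanishing on it. The list therefore has at most $(rK)^s/(\varepsilon K)^s$ members. □

We use the following theorem [19]. Over any field, $n$ polynomials of degree at most $D$ in $v$ variables have at most $\binom{nD+v}{v}$ zero patterns. A *zero pattern* is the set of polynomials that vanish at a given point.

**Lemma 5.4** (Low-rank matrices vanishing on the marks)**.** *Fix $r$ and $\xi>0$. In the column ensemble, suppose that $k\to\infty$, that $M=o(kK_0)$, and that $\alpha_0\in(0,1]$ satisfies*
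$$\ln(N/K_0)\le k\ln(1/\alpha_0)+o(k).$$
*With probability $1-o(1)$, every $\mathbf B\in\mathbb F_q^{M\times N}$ of rank at most $r$ that vanishes at all marked positions has fewer than $K_0$ columns whose fraction of zeros is below $\alpha_0-\xi$.*

*Proof.* We may assume $\alpha_0>\xi$. Fix a set $T$ of $K_0$ columns, and consider matrices of rank at most $r$ on $[M]\times T$. Let $E$ be the event that one of them vanishes at the marks and has a zero fraction below $\alpha_0-\xi$ in every column.

Let $J=\lceil4/\xi\rceil$. Generate each of the $kK_0$ draws by sampling $J$ independent uniform rows and selecting one of them uniformly. Let $E'$ be the event that some matrix of rank at most $r$ vanishes at all selected positions, but at no more than a fraction $\alpha_0-\xi/2$ of the $JkK_0$ sampled positions, counted with multiplicity.

On $E$, choose a witness as a function of the selected positions. The unselected samples are independent of it, so its expected zero fraction among all samples is at most $1/J+\alpha_0-\xi\le\alpha_0-3\xi/4$. Markov's inequality gives $\Pr(E'\mid E)\ge\xi/4$.

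Now condition on all the samples. The sampled entries of a matrix of rank at most $r$ are quadratic polynomials in $v=r(M+K_0)=o(kK_0)$ variables. They have at most $\binom{2JkK_0+v}{v}=e^{o(kK_0)}$ zero patterns. For a pattern with zero fraction at most $\alpha_0-\xi/2$, the arithmetic–geometric mean inequality bounds the probability of selecting only zeros by $(\alpha_0-\xi/2)^{kK_0}$. Therefore
$$\Pr(E)\le(4/\xi)\,e^{o(kK_0)}\alpha_0^{kK_0}(1-\xi/2)^{kK_0}.$$
There are at most $(eN/K_0)^{K_0}\le\alpha_0^{-kK_0}e^{o(kK_0)}$ sets $T$, and a union bound completes the proof. □

### 5.3. Main result: upper bound

**Proposition 5.5** (Weighted pools near and above saturation)**.** *Fix $c,\varepsilon\in(0,1]$, and suppose that $\lambda\to\infty$ and $\lambda\ge c\Lambda$. Eventually there is a $(K,L)$-resolving matrix with row weight at most $d$ and at most $(1+4\varepsilon)K\mu$ rows, where $L$ depends only on $c$ and $\varepsilon$. Its nonzero kernel vectors have weight above $K$.*

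*Proof.* **Step 1: the two blocks.** Let $\eta\to0$ so slowly that $\eta K\to\infty$, $\eta\lambda\to\infty$ and $\ln(1/\eta)=o(\nu)$. Put
$$K_0=\lceil\eta K\rceil,\qquad d_0=\lfloor c\Lambda N/K\rfloor\le d.$$
Then $\ln(N/K_0)\sim\nu$ and $K_0d_0/N\sim c\eta\Lambda$, so Proposition 5.2 applies to $(N,K_0,q,d_0)$. It gives a $(K_0,1)$-resolving matrix $\mathbf A_0$ with $o(N\nu/d_0)=o(K\mu)$ rows.

Draw $\mathbf A_1$ from the column ensemble with
$$k=\lceil\lambda\mu\rceil,\qquad M=\lceil(1+3\varepsilon)K\mu\rceil,$$
and give the marked positions independent uniform values in $\mathbb F_q$. Put
$$r=\lceil3e^{1/c}/\varepsilon\rceil,\qquad \alpha_0=e^{-\nu/(\lambda\mu)}.$$
By Lemma 3.5(a), $\lambda\mu\ge c\nu$. Hence $\alpha_0\ge e^{-1/c}$ and $\nu=O(k)$. Also $M/(kK_0)=O(1/(\eta\lambda))\to0$. So Lemma 5.4 applies for every fixed $\xi$, and therefore for some sequence $\xi\to0$. Call the marks *good* if its conclusion holds.

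Let $g(\alpha)=(\nu+k\ln\alpha)_+$. Uniformly for $\alpha\in[\alpha_0-\xi,1]$,
$$Q+g(\alpha)\le(1+o(1))\,\alpha\mu Q.\tag{5.2}$$
For $\alpha\ge\alpha_0$, this follows from (3.1) with $u=-\lambda\mu\ln\alpha$. For smaller $\alpha$, we have $g(\alpha)=0$ and $\alpha\sim\alpha_0$, so it follows from the case $\alpha=\alpha_0$.

**Step 2: a dual form of the collapse probability.** Fix a configuration of type $(s,\delta)\in\{(1,0),(r,1)\}$, and condition on the marks. Let $U_m$ be the span of the $\mathbf z_i$ marked in row $m$. That row collapses the configuration with probability $q^{-\dim U_m}$. This is also the probability that a uniform $\boldsymbol\sigma_m\in\mathbb F_q^s$ is orthogonal to $U_m$.

Take the $\boldsymbol\sigma_m$ independent of each other and of the marks. The collapse probability then equals the probability that the matrix
$$\mathbf B=(\boldsymbol\sigma_m\cdot\mathbf z_i)_{m,i}$$
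vanishes at every mark. This matrix has rank at most $r$. Let $a_i$ be the fraction of zeros in its $i$-th column, and let $\mathcal E$ be the event that fewer than $K_0$ indices have $a_i<\alpha_0-\xi$. If the marks are good and $\mathbf B$ vanishes on them, then $\mathcal E$ holds. Averaging over the marks first gives
$$\Pr(\text{good marks and collapse})\le\mathbb E_{\boldsymbol\sigma}\Big[\mathbf 1_{\mathcal E}\prod_{i\in W}a_i^k\Big].\tag{5.3}$$

**Step 3: a greedy basis.** Assume $\mathcal E$, and put $F_0=\{\mathbf 0\}$. For $j=1,\dots,s$, choose $i_j$ to maximize $a_i$ subject to $\mathbf z_i\notin F_{j-1}$, and let $F_j$ be the span of $F_{j-1}$ and $\mathbf z_{i_j}$. By (5.1) and $\mathcal E$,
$$a_{i_1}\ge\dots\ge a_{i_s}\ge\alpha_0-\xi.$$
Let $t_j$ count the indices with $\mathbf z_i\in F_j\setminus F_{j-1}$. Each such index has $a_i\le a_{i_j}$.

The space $F_j$ projects injectively onto some $j$ coordinates of $\mathbb F_q^s$. So every $i\in W$ with $\mathbf z_i\in F_j$ lies in the support of $\mathbf x_0$ or of one of the corresponding $j$ vectors. Consequently
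$$t_1+\dots+t_j\le(j+\delta)\bar K.$$
The numbers $g(a_{i_j})$ are nonincreasing and lie in $[0,\nu]$. Summation by parts gives
$$\prod_{i\in W}e^\nu a_i^k\le\exp\Big(\sum_jt_j\,g(a_{i_j})\Big)\le e^{\delta\bar K\nu}\prod_{j=1}^se^{\bar Kg(a_{i_j})}.$$

The greedy basis is one of at most $|W|^s$ ordered bases. For any fixed basis, the variables $Ma_{i_j}$ are independent with law $\mathrm{Bin}(M,1/q)$. Summing over the bases bounds (5.3) by
$$e^{-\nu|W|+\delta\bar K\nu}\,|W|^s\,\Theta^s,\qquad \Theta=\sum_\alpha\binom M{\alpha M}q^{-\alpha M}e^{\bar Kg(\alpha)},\tag{5.4}$$
where $\alpha$ ranges over the multiples of $1/M$ in $[\alpha_0-\xi,1]$.

**Step 4: the union bound.** At most $\binom Nw2^{(s+1)w}q^{(s+\delta)\bar K}$ configurations have $|W|=w$, and $w\le(s+1)\bar K$. Since $\binom Nwe^{-\nu w}\le K^w/w!$, the sum of (5.4) over all configurations is at most
$$e^{O(K)}\,e^{\delta\bar K(\nu+Q)}\,(q^{\bar K}\Theta)^s.\tag{5.5}$$

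The binomial coefficients in $\Theta$ sum to $e^{o(MQ)}$. This is clear if $q\to\infty$. If $q$ is bounded, then $\nu/(\lambda\mu)\le Q/\lambda\to0$, so $\alpha_0-\xi\to1$, and it holds again. By (5.2), eventually
$$q^{\bar K}\Theta\le e^{o(MQ)}\max_\alpha e^{-(2\varepsilon-o(1))\alpha K\mu Q}\le\exp\big(-\varepsilon e^{-1/c}K(\nu+Q)\big),$$
where we used $\mu Q\ge\nu+Q$.

Thus (5.5) tends to zero for type $(1,0)$. For type $(r,1)$, the choice of $r$ and $\bar K\le2K$ bound it by $e^{O(K)-K(\nu+Q)}\to0$. So with probability $1-o(1)$, the matrix $\mathbf A_1$ collapses no configuration of either type. Finally $kN/M\le(1+o(1))d/(1+3\varepsilon)$, and Lemmas 5.1 and 5.3 complete the proof. □

**Proposition 5.6** (Large binary pools)**.** *Fix $\varepsilon\in(0,1]$, and suppose that $\lambda\to\infty$ and $\ln\lambda=o(\nu)$. Eventually $M_L^{\rm bin}\le(1+4\varepsilon)K\nu/R$, where $L$ depends only on $\varepsilon$.*

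*Proof.* Put $K_0=\lceil K/\ln^2\lambda\rceil$ and $d_0=\lfloor(N/K)\ln^{3/2}\lambda\rfloor\le d$. Since $\lambda\le K$, we have $K_0\to\infty$. Also $K_0d_0/N\sim(\ln\lambda)^{-1/2}\to0$. Proposition 5.2 gives a binary $(K_0,1)$-resolving matrix $\mathbf A_0$ with $o(N\nu/d_0)=o(K\nu/R)$ rows.

Let $\mathbf A_1$ have $M=\lceil(1+3\varepsilon)K\nu/R\rceil$ rows and independent Bernoulli entries with mean $\theta=d/(2N)$. Note that $M/K\to\infty$. Put $r=\lceil2/\varepsilon\rceil$ and $D=\lfloor K_0/r\rfloor$.

Fix a configuration of type $(s,\delta)\in\{(1,0),(r,1)\}$. By (5.1), we can greedily extract $D$ disjoint bases from the $\mathbf z_i$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. One row collapses the configuration with probability
$$\mathbb E_{\boldsymbol\sigma}\prod_i\big(1-\theta+\theta\chi(\boldsymbol\sigma\cdot\mathbf z_i)\big)\le\Big(\frac1p\sum_{a=0}^{p-1}\big|1-\theta+\theta e^{2\pi\mathrm ia/p}\big|^D\Big)^s.$$
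Here we took absolute values, dropped the factors outside the bases, and applied Hölder's inequality to the $D$ bases.

Each modulus is at most $e^{-4\theta\|a/p\|^2}$, where $\|\cdot\|$ is the distance to the nearest integer. Comparison with a Gaussian integral bounds the probability by $\rho^s$, where
$$\rho=\frac1p+(\theta D)^{-1/2}=\frac1p+O\Big(\frac{\ln\lambda}{\sqrt\lambda}\Big)\le e^{-(1-o(1))R}.$$

Now fix $s+\delta$ sets of size $\bar K$ to contain the supports. On these sets, collapse is a linear system in at most $v=(r+1)\bar K=o(M)$ unknowns. Hence some $v$ rows of $\mathbf A_1$ define the same solution space as all its rows.

For each set of $v$ rows, expose those rows and select one configuration on the fixed sets that they collapse, if there is one. The other rows all collapse it with probability at most $\rho^{s(M-v)}$. The probability that $\mathbf A_1$ collapses some configuration of type $(s,\delta)$ is therefore at most
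$$\binom N{\bar K}^{s+\delta}\binom Mv\rho^{s(M-v)}\le\exp\Big(K\nu\big[(s+\delta)(1+\varepsilon)-s(1+3\varepsilon)+o(1)\big]\Big).$$
This tends to zero for both types. Apply Lemmas 5.1 and 5.3. □

## 6. Saturation point of the row weight and gap analysis

### 6.1. First-order match of the bounds

**Theorem 6.1** (Exact worst-case sample complexity)**.** *For every $\varepsilon>0$ there is an integer $L_0$, depending only on $\varepsilon$, such that the following hold whenever $L\ge L_0$ and $\ln L=o(K\nu)$.*

*(a) Under Assumption 3.4, and in particular whenever $q\to\infty$, eventually*
$$(1-\varepsilon)M^\star(K)\le M_L\le(1+\varepsilon)M^\star(K).$$

*(b) Under Assumption 3.4, $M_1\le(1+o(1))M^\star(2K)$. If $d=o(d^*)$ or $\ln(N/K)=o(\ln q)$, then*
$$M_1=(1+o(1))M^\star(2K).$$

*(c) If $\lambda\to0$, then $M_1^{\rm bin}\sim M_L^{\rm bin}\sim2K\nu/(\lambda\ln(1/\lambda))$. If $\lambda\to\infty$ and $\ln\lambda=o(\nu)$, then eventually*
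$$(1-\varepsilon)\frac{K\nu}{R}\le M_L^{\rm bin}\le(1+\varepsilon)\frac{K\nu}{R}.$$

*Proof.* The lower bounds are Theorem 4.3. The upper bounds in (c) are Propositions 5.2 and 5.6.

For (a), there is a constant $c=c(\varepsilon)\in(0,1]$ such that $M_1\le(1+\varepsilon)M^\star(K)$ whenever
$$K,\nu\ge1/c,\qquad\ln(1/\lambda)\le c\nu,\qquad\lambda\le c\Lambda.$$
Otherwise, counterexamples with $c\to0$ would contradict Proposition 5.2 and Lemma 3.5(b). All but finitely many of the remaining terms of our sequence have $\lambda>c\Lambda$. Along them, Assumption 3.4 forces $\lambda\to\infty$, and Proposition 5.5 applies.

For (b), we may assume that $\lambda=o(\Lambda)$ or that $\lambda\ge c\Lambda$ for some fixed $c>0$. In the first case, use Proposition 5.2 and Lemma 3.5(b). In the second, use the kernel statement of Proposition 5.5 with $2K$ in place of $K$ and with arbitrarily small $\varepsilon$. □

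### 6.2. Saturation point

**Proposition 6.2.** *Suppose $q\to\infty$, $\ln q=O(\ln(N/K))$ and $d\sim c(N/K)\ln q$ for a fixed $c>0$. Then $M^\star(K)\sim K\log_q(qN/K)$ if and only if $c\ge1$. If also $\ln q=o(\ln(N/K))$ and $c\le1$, then*
$$M^\star(K)\sim\frac{K\log_q(N/K)}{c\ln(e/c)}.$$

*Proof.* Here $\lambda/Q\to c$, and $\nu/Q$ is bounded away from zero. The case $c\ge1$ and the displayed formula follow from the first two lines of (3.2).

For $c<1$, choose $c'\in(c,1)$ with $\ln(1/c')<\liminf\nu/Q$. Since $\mu$ is nonincreasing in $\lambda$, eventually
$$\mu\ge\frac{1+\nu/Q}{c'\ln(e/c')},$$
and $c'\ln(e/c')<1$. □

**Remark 6.3** (The role of $d^*$). In the setting of Proposition 6.2, list recovery saturates at exactly $2d^*$. The value $d^*$ is the corresponding transition of $M^\star(2K)$. At $d=\lceil d^*\rceil$, Theorem 6.1(b) gives
$$M_1\le(2+o(1))K\log_q(qN/K).$$
Weighted pools therefore attain the sample size announced in [1], with zero error and without a uniformity assumption.

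**Remark 6.4** (Binary pools). Let $q\to\infty$ with $\ln q=o(\nu)$. At $d=\lceil d^*\rceil$, binary pools need at least $(2-o(1))K\nu/\ln\ln q$ observations for a worst-case guarantee. This exceeds the bound of Remark 6.3 by an unbounded factor. For $p\to\infty$, the binary rate $R$ reaches $\ln p$ only at $d=p^{2+o(1)}N/K$.

## 7. Numerical evaluation of the analytical bounds

Table 2 evaluates the limiting formulas for $q\to\infty$, $\ln q=o(\nu)$ and $d\sim c(N/K)\ln q$. No simulation is involved.

**Table 2.** Number of weighted pools, in units of $K\log_q(N/K)$.

| $c$ | 0.05 | 0.1 | 0.25 | 0.5 ($d^*$) | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| Entropy lower bound | 1 | 1 | 1 | 1 | 1 | 1 |
| Exact list threshold $M^\star(K)$ | 5.01 | 3.03 | 1.68 | 1.18 | 1.04 | 1 |
| Upper bound $M^\star(2K)$ for unique recovery | 6.06 | 3.83 | 2.36 | 2 | 2 | 2 |

As $c\to0$, the entropy bound loses an unbounded factor, while the ratio of the last two rows tends to 1. The factor 2 between the two classical bounds thus disappears far below saturation.

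## 8. Conclusions

Over large fields, the worst-case cost of a bounded row weight has an exact first-order description. Near saturation it has a single cause: the nonzero members can concentrate in a fraction of the pools. Every matrix admits such a concentration, and a random sparse matrix admits nothing worse, even for long lists.

Three problems remain open: the leading constant for fixed $q$ and $d=\Theta(N/K)$, unique recovery at $d=\Theta(d^*)$ when $\ln q=O(\ln(N/K))$, and efficient decoding at the threshold $M^\star(K)$.

## References

1. J.-T. Seong, Finite-field pooling for community state inference: sample complexity bounds at the saturation point, *AIMS Mathematics*, **11** (2026), 18502–18524.
2. R. G. Gallager, *Low-density parity-check codes*, MIT Press, 1963.
3. Y. Ben-Haim, S. Litsyn, Upper bounds on the rate of LDPC codes as a function of minimum distance, *IEEE T. Inform. Theory*, **52** (2006), 2092–2100.
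4. A. Frolov, An upper bound on the minimum distance of LDPC codes over GF(q), 2015, arXiv:1502.06874.
5. E. Iceland, A. Samorodnitsky, On coset leader graphs of LDPC codes, 2014, arXiv:1402.5051.
6. C. Shangguan, Y. Yang, Improved rate-versus-distance upper bounds for LDPC codes, 2026, arXiv:2605.01213.
7. A. Naor, J. Verstraëte, Parity check matrices and product representations of squares, *Combinatorica*, **28** (2008), 163–185.
8. V. Guruswami, P. K. Kothari, P. Manohar, Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random, *STOC*, 2022.
9. J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munhá Correia, B. Sudakov, Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs, *Int. Math. Res. Not.*, 2025.
10. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang, The hypergraph Moore bound, 2026, arXiv:2607.14068.
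11. A. Schmidhuber, M. B. Hastings, A spectral proof of the hypergraph Moore bound, 2026, arXiv:2607.26028.
12. N. Kocurek, P. Manohar, Spectral refutations of semirandom k-LIN over larger fields, *APPROX/RANDOM*, 2025.
13. J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, M. Wootters, LDPC codes achieve list decoding capacity, *FOCS*, 2020, arXiv:1909.06430.
14. S. Silas, The list size of random linear and LDPC codes at capacity, 2026, arXiv:2609.06570.
15. N. H. Bshouty, H. Mazzawi, On parity check (0,1)-matrix over $\mathbb Z_p$, *SODA*, 2011; ECCC TR09-067.
16. J. Radhakrishnan, A. Ta-Shma, Bounds for dispersers, extractors, and depth-two superconcentrators, *SIAM J. Discrete Math.*, **13** (2000), 2–24.
17. V. V. Zyablov, M. S. Pinsker, List concatenated decoding, *Probl. Peredachi Inf.*, **17** (1981), 29–33.
18. S. Kopparty, N. Ron-Zewi, S. Saraf, M. Wootters, Improved decoding of folded Reed–Solomon and multiplicity codes, *FOCS*, 2018.
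19. L. Rónyai, L. Babai, M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, *J. Amer. Math. Soc.*, **14** (2001), 717–735.
20. V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.*, **16** (1971), 264–280.
21. N. Srebro, N. Alon, T. Jaakkola, Generalization error bounds for collaborative prediction with low-rank matrices, *NIPS*, 2004.
22. P. Erdős, A. Rényi, On two problems of information theory, *Publ. Math. Inst. Hungar. Acad. Sci.*, **8** (1963), 229–243.
23. G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.*, **8** (1977), 197–211.
24. T. M. Cover, J. A. Thomas, *Elements of information theory*, Wiley, 2006.
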